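\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\m}[1]{\mathrm{#1}}
\newcommand{\Goal}{\mathrm{Goal}}
\newcommand{\ex}[2]{\langle #1\rangle_{#2}}

\begin{document}
\title{A Tree-Width Characterisation of Corecursive Resolution with Horn Lemmas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Corecursive resolution replaces an infinite SLD-derivation by a finite proof in which Horn formulas serve as coinductive lemmas. The method is incomplete, and its lemmas have so far been found by heuristics.

We determine its exact power for all definite programs, when lemmas may be mutually corecursive. A query has such a proof if and only if it has a derivation over finite terms that can be stored, with sharing of terms and subgoals, as a graph of finite tree-width. Nesting $\Rightarrow$ and $\forall$ inside lemmas adds nothing, provided that no non-atomic local hypothesis is used twice. For derivations that may compute infinite terms, finite tree-width corresponds exactly to a new calculus, whose lemmas have a prefix of universal and existential quantifiers that is instantiated once per call. For $n$ clauses and any $k$ at least the size of each clause, we decide the existence of a derivation of width at most $k$ in time $n^{O(k)}2^{O(k^2\log k)}$, and extract the lemmas from the result. The exponent of $n$ is optimal up to a constant factor.
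\end{abstract}

\section{Introduction}

In Logic Programming (LP), a query is answered by resolving it against Horn formulas. Fu and Komendantskaya~\cite{FK15} showed that these formulas can be read as types, so that a successful derivation yields a proof term. Their motivation was structural resolution (S-resolution), which gives meaning to derivations that never end. For such a derivation one would also like a \emph{finite} proof term. Sometimes there is one.

\begin{example}\label{ex:perfect}
The following program describes equality instances for perfect trees:
\[
\begin{array}{l}
\kappa_1:\forall x.\ \m{Eq}(x),\ \m{Eq}(\m{perf}(\m{pair}(x,x)))\Rightarrow \m{Eq}(\m{perf}(x))\\
\kappa_2:\forall x\,y.\ \m{Eq}(x),\ \m{Eq}(y)\Rightarrow \m{Eq}(\m{pair}(x,y))
\qquad\quad \kappa_3:\ \Rightarrow \m{Eq}(\m{int})
\end{array}
\]
The query $\m{Eq}(\m{perf}(\m{int}))$ produces ever larger subgoals. It nevertheless follows from the lemma $\forall x.\ \m{Eq}(x)\Rightarrow\m{Eq}(\m{perf}(x))$, which has the corecursive proof $\alpha=\lambda a.\ \kappa_1\,a\,(\alpha\,(\kappa_2\,a\,a))$, cf.~\cite{FKSP16}.
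\end{example}

\begin{example}\label{ex:from}
With the clause $\kappa_1:\forall x\,y.\ \m{From}(\m s(x),y)\Rightarrow\m{From}(x,\m{cons}(x,y))$, the query $\m{From}(0,y)$ computes the stream of natural numbers. Here the answer is infinite too, and it is not a regular tree.
\end{example}

\begin{example}\label{ex:add}
The following program looks no harder than that of Example~\ref{ex:perfect}:
\[
\begin{array}{l}
\kappa_1:\forall x.\ P(\m s(x)),\ \m{Add}(x,0)\Rightarrow P(x)\\
\kappa_2:\forall x\,y.\ \m{Add}(x,\m s(y))\Rightarrow\m{Add}(\m s(x),y)
\qquad\quad \kappa_3:\forall y.\ \Rightarrow\m{Add}(0,y)
\end{array}
\]
Resolution of $P(0)$ never fails. Yet, as we shall see, no finite set of Horn lemmas proves this query.
\end{example}

Earlier methods for closing infinite derivations fall into three groups.

-- Loop detection (\cite{Simon07}, \cite{KL17}) closes a derivation when a subgoal recurs. The power of co-SLD-resolution is known exactly: it is sound and complete for regular proof trees~\cite{DAZ20}. This covers none of the examples above.

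-- Corecursive resolution~\cite{FKSP16} admits Horn formulas as coinductive hypotheses, and guesses them by anti-unification. It covers Example~\ref{ex:perfect}, and is known to be sound but incomplete~\cite{FKH16}.

-- Coinductive uniform proofs and sequent calculi (\cite{BKL19}, \cite{KRB20}) add nested lemmas, and add fixpoint terms to cover Example~\ref{ex:from}. Lemmas are again proposed by heuristics.

Thus two questions remain once we go beyond loops. Which infinite derivations can be replaced by finite proofs, and how can the lemmas be found? We answer both for Horn lemmas.

The realizability transformation of~\cite{FK15} records a proof as one more first-order term. This suggests storing the data and the proof of a whole derivation in a single heap, which we call a \emph{derivation graph}. In Examples~\ref{ex:perfect} and~\ref{ex:from} this graph is a narrow strip. In Example~\ref{ex:add}, infinitely many different subproofs run along the same chain of numerals, so the graph has infinite tree-width. We show that this is the only obstruction. For every program and query:

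\begin{enumerate}
\item There is a proof by mutually corecursive Horn formulas iff there is a derivation graph of finite tree-width whose terms are finite. Nested lemmas prove no more, unless a non-atomic local hypothesis is used twice (Theorem~\ref{th:horn}).
\item There is a proof by Horn sentences with $\forall$ and $\exists$, in the calculus of Definition~\ref{def:prenex}, iff there is a derivation graph of finite tree-width whose terms may be infinite (Theorem~\ref{th:prenex}). This calculus needs no fixpoint terms.
\item For each fixed bound on the width and the clause size, both conditions are decidable in polynomial time, and the lemmas can be computed (Theorem~\ref{th:alg}).
\end{enumerate}

The passage from bounded tree-width to regular trees is classical. It underlies Courcelle's equational graphs~\cite{Cou89}, the decidability of guarded fixed point logic~\cite{GW99}, and the analysis of automata with stacks and queues in~\cite{MP11}. Tree-width is also known to measure the number of variables in conjunctive queries~\cite{KV00}. Section~\ref{sec:codes} adapts these techniques. What is new is the correspondence, in both directions, with corecursive proofs. Section~\ref{sec:proofs} defines the proofs, Section~\ref{sec:graphs} turns them into graphs, and Section~\ref{sec:equiv} turns graphs back into proofs.

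\section{Corecursive Proofs for LP: Lemmas as Types}\label{sec:proofs}

We first fix a type system that contains both Horn lemmas and nested lemmas. We then give a second system for lemmas with existential quantifiers. Underlining denotes finite, possibly empty, lists.

\begin{definition}[Syntax]
\[
\begin{array}{lll}
\text{Term} & u &::=\ x\mid f(u_1,\dots,u_n)\\
\text{Atom} & A,B &::=\ P(u_1,\dots,u_n)\\
\text{Formula} & F,G &::=\ \forall\ul x.\ F_1,\dots,F_m\Rightarrow A\\
\text{Head} & \xi &::=\ \kappa\mid\alpha\mid a\\
\text{Proof term}\quad & e &::=\ \lambda\ul x.\lambda\ul a.\ \xi\ \ul u\ e_1\cdots e_m
\end{array}
\]
\end{definition}

Here $\kappa$ is a clause label, $\alpha$ a lemma name and $a$ a proof variable. An \emph{expression} is a term or an atom. We identify a formula that has neither quantifiers nor premises with its atom. A \emph{Horn formula} is a formula whose premises are atoms.

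A program $\Phi$ is a finite set of labelled closed Horn formulas, called clauses. Heads of clauses may overlap, bodies may have variables that are absent from the head, and productivity is not assumed. A query is an atom $Q$. We always include in $\Phi$ the clause $\kappa_0:\forall\ul x.\ Q\Rightarrow\Goal$, where $\Goal$ is a new predicate of arity zero. So proving $\Goal$ means proving some instance of $Q$. To ask for $Q$ as stated, one replaces its variables by new constants. The function symbols are those of $\Phi$ and one further constant $\m o$.

\begin{definition}[Corecursive Proof]
Proof terms are typed by the following rule, where $\Gamma'=\Gamma,\ul a:\ul F$, the variables $\ul x$ are not free in $\Gamma$, and $\theta=[\ul u/\ul y]$:
\[
\frac{(\xi:\forall\ul y.\ G_1,\dots,G_m\Rightarrow B)\in\Gamma'\qquad \theta B=A\qquad \Gamma'\vdash e_i:\theta G_i\ \ (1\le i\le m)}
{\Gamma\vdash\lambda\ul x.\lambda\ul a.\ \xi\ \ul u\ e_1\cdots e_m\ :\ \forall\ul x.\ \ul F\Rightarrow A}
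\]
A \emph{corecursive proof} of $Q$ is a finite set $\Delta$ of closed lemmas $\alpha:F_\alpha$, including $\alpha_0:\Goal$, with definitions $\alpha=e_\alpha$ such that $e_\alpha$ has no free term or proof variables and $\Phi,\Delta\vdash e_\alpha:F_\alpha$.
\end{definition}

Proof terms reduce by $\beta$-reduction and by unfolding $\alpha$ to $e_\alpha$. A proof is \emph{total} if $\alpha_0$ head-reduces to some $\kappa\ \ul u\ e_1\cdots e_m$, each $e_i$ does so in turn, and so on at every depth. This is the hereditary head normalisation of~\cite{Fu17}.

\begin{definition}[Horn Proofs and Affine Proofs]
A corecursive proof is
\begin{itemize}
\item a \emph{Horn proof} if every $F_\alpha$ is a Horn formula and the head of every $e_\alpha$ is a clause label;
\item an \emph{affine proof} if it is total and every $\lambda$-bound proof variable whose type is not an atom is used at most once.
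\end{itemize}
\end{definition}

Horn proofs extend the corecursive resolution of~\cite{FKSP16} by mutual corecursion. In an affine proof, clauses, lemmas and atomic hypotheses may be used any number of times. Every Horn proof is affine. Indeed, its proof variables have atomic types, and every closed $\lambda$-free proof of an atom reduces, after at most one unfolding, to a clause label applied to proofs of the same kind.

These systems contain only finite terms. To prove queries with infinite answers, we let a lemma assert that a term exists.

\begin{definition}[Prenex Proof]\label{def:prenex}
A \emph{Horn sentence} is a closed formula $L=\Pi.\ \ul B\Rightarrow\ul A$. Here $\Pi$ is a list of quantifiers $\forall x$ and $\exists x$ on distinct variables, and $\ul B,\ul A$ are conjunctions of atoms. Given a finite set $\Delta$ of named Horn sentences, a \emph{definition} of $L$ has three parts.
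\begin{enumerate}
\item Finitely many \emph{calls}: copies of members of $\Delta$, renamed apart from $L$ and from each other. A variable is \emph{rigid} if it is universal in $L$ or existential in a call. The other variables of $L$ and of the calls are \emph{flexible}.
\item A substitution $\sigma$ that fixes the rigid variables and sends flexible variables to terms over the rigid ones. Some linear order on all the variables must extend the order of each prefix, and put the variables of $\sigma z$ before $z$ for each flexible $z$.
\item An equation $L\ \ul a=\mathbf{letrec}\ E\ \mathbf{in}\ \ul d$. Each proof variable is bound exactly once, and its type is an atom over the rigid variables. The parameters $\ul a$ have types $\sigma\ul B$, and $\ul d$ have types $\sigma\ul A$. For each call $L'=\Pi'.\ \ul B'\Rightarrow\ul A'$, the list $E$ has one equation $\ul c=L'\ \ul b$, with $\ul b:\sigma\ul B'$ and $\ul c:\sigma\ul A'$. Every other equation is $c=\kappa\ \ul b$, where the types of $\ul b$ and $c$ form an instance of $\kappa$.
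\end{enumerate}
Draw an arrow from $(L,j)$ to $(L',j')$ if $d_j$ is the $j'$-th result of a call to $L'$. A \emph{prenex proof} of $Q$ is a set $\Delta$ containing $\Rightarrow\Goal$, with a definition of each member, such that no $d_j$ is a parameter and the arrows form no cycle.
\end{definition}

Part 2 is the usual condition for unification under a mixed prefix~\cite{Mil92}. The final condition is guardedness. Note that a call instantiates each of its universal variables once, and that two calls to the same lemma have unrelated existential variables.

\begin{example}
For Example~\ref{ex:from}, take $L=\forall x\exists y.\Rightarrow\m{From}(x,y)$. Its definition has one call, $\forall x'\exists y'.\Rightarrow\m{From}(x',y')$. We use $\sigma=[\m s(x)/x',\m{cons}(x,y')/y]$, the order $x,x',y',y$, and the equation $L=\mathbf{letrec}\ c=L;\ d=\kappa_1\,c\ \mathbf{in}\ d$. Then $\Goal$ follows by $\kappa_0$ from a call with $0$ for $x$.
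\end{example}

\section{Derivation Graphs}\label{sec:graphs}

We now describe infinite derivations without reference to lemmas, and show that the proofs above unfold to derivations of finite width.

\begin{definition}[Derivation Graph]
A \emph{heap} is a countable set of \emph{term cells} and \emph{atom cells}. Each cell $v$ has a content $\delta(v)=f(v_1,\dots,v_n)$. The symbol $f$ is a function symbol for a term cell and a predicate for an atom cell, and the \emph{children} $v_i$ are term cells. The heap is \emph{acyclic} if no cell is its own proper descendant, and \emph{well-founded} if there is no infinite chain of children.

A \emph{step} for an atom cell $w_0$ consists of a clause $\kappa:\forall\ul y.\ B_1,\dots,B_m\Rightarrow B_0$, atom cells $w_1,\dots,w_m$ called \emph{premises}, and a map $h$ from the terms occurring in $\kappa$ to term cells, such that
\[
\delta(h(f(\ul u)))=f(h(\ul u)),\qquad\quad \delta(w_i)=P(h(\ul u))\ \text{ if } B_i=P(\ul u)\quad(0\le i\le m).
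\]
A \emph{derivation graph} for $Q$ is an acyclic heap that has a cell with content $\Goal$, together with a step for every atom cell.
\end{definition}

A step is a shared version of the realizer $f_\kappa(y_1,\dots,y_m)$ of~\cite{FK15}. Premises may form cycles. Equal terms or subgoals may occupy the same cell, but need not. The \emph{value} of a cell is the ground, possibly infinite, expression obtained by unfolding $\delta$. By K\"onig's lemma, a heap is well-founded iff all its values are finite.

Following~\cite{FK15}, we write LP-Unif for SLD-resolution with the occurs check. A reduction is \emph{fair} if it succeeds, or if it is infinite and every atom is eventually selected~\cite{Lloyd87}. For productive non-overlapping programs, the reductions of S-resolution are also LP-Unif reductions~\cite{FK15}.

\begin{proposition}\label{pr:fair}
$Q$ has a derivation graph iff it has a fair LP-Unif reduction. It has a well-founded derivation graph iff one of its instances is in the greatest Herbrand model over finite terms.
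\end{proposition}
\begin{proof}
A fair reduction from $\Goal$ uses a fresh copy of a clause at each step. Identify two expressions of these copies if the substitution accumulated at some finite stage makes them equal. The classes are the cells. A class containing $f(\ul u)$ has as content $f$ applied to the classes of $\ul u$, and a class of variables has content $\m o$. A cycle would, at some finite stage, make a term a proper subterm of itself. By fairness every class of atoms contains the head of a clause copy, which provides a step.

Conversely, unfold the steps of a derivation graph into a tree, starting from $\Goal$, and resolve with its clauses in breadth-first order. A finite part of the tree mentions finitely many cells. Expand these by $\delta$, treating all other cells as variables. By acyclicity we get finite terms, and they unify each body atom in this part with the head of the next clause. So no unification fails.

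In a well-founded graph, the value of each atom cell is the head of a ground clause instance whose body consists of such values. Hence these values are in the greatest model. For the converse, take the ground terms and the atoms of that model as cells. \qed
\end{proof}

\begin{definition}[Width]
The \emph{block} of a term cell consists of the cell and its children. The block of an atom cell $w_0$ consists of $w_0,\dots,w_m$ and the image of $h$. Two cells are \emph{adjacent} if they share a block. A \emph{decomposition} is a tree with a set $X_t$ of cells, the \emph{bag}, at each node $t$, such that every block lies in a bag and the nodes whose bags contain a given cell are connected. The \emph{width} is the least $k$ for which some decomposition has at most $k$ cells in each bag, or $\infty$ if there is no such $k$.
\end{definition}

So the width is the tree-width of the adjacency graph, plus one.

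\begin{example}
For Example~\ref{ex:perfect}, take term cells $v_0=\m{int}$, $v_{i+1}=\m{pair}(v_i,v_i)$ and $v'_i=\m{perf}(v_i)$, and atom cells $\m{Eq}(v_i)$ and $\m{Eq}(v'_i)$. The eight cells with indices $i$ and $i+1$ form a bag. With one more bag for the block of $\Goal$, this gives a well-founded graph of width at most $8$. For Example~\ref{ex:from}, the cells $v_0=0$, $v_{i+1}=\m s(v_i)$, $v'_i=\m{cons}(v_i,v'_{i+1})$ and $\m{From}(v_i,v'_i)$ give width at most $6$. This graph is not well-founded.
\end{example}

Unfolding the definitions of a proof gives a tree of finite pieces, which meet along the statements of lemmas. The next lemma glues such pieces into a heap.

\begin{lemma}[Gluing]\label{le:glue}
Suppose that a countable tree carries the following data.
\begin{itemize}
\item Each edge $\eta$ has a set $I_\eta$ of expressions, closed under subterms. Different edges have disjoint variables, and each variable of $I_\eta$ is \emph{owned} by one end of $\eta$.
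\item Each node $t$ has a set $S_t$ of at most $k$ expressions, closed under subterms, whose variables are owned by $t$. It also has a substitution $\sigma_t$ that fixes the variables owned by $t$ and maps $I_\eta$ into $S_t$ for each edge $\eta$ at $t$.
\end{itemize}
Call $(t,u)$ an \emph{item} if $u\in S_t$. For each edge $\eta=\{s,t\}$ and $u\in I_\eta$, \emph{link} $(s,\sigma_su)$ to $(t,\sigma_tu)$. Write $[t,u]$ for the connected component of $(t,u)$. Then the components form a heap, with
\[
\delta([t,f(u_1,\dots,u_n)])=f([t,u_1],\dots,[t,u_n])
\]
and with content $\m o$ for components that contain only variables. The sets $X_t=\{[t,u]\mid u\in S_t\}$ have at most $k$ cells, the block of each term cell lies in one of them, and each cell occurs at a connected set of nodes.
\end{lemma}
\begin{proof}
We must show that $\delta$ is well defined. A link that comes from a variable $z$ has $(t,z)$ as one end, where $t$ owns $z$. Call it an \emph{alias}, and direct it away from $(t,z)$. A variable item has exactly one outgoing alias, and all its links are aliases. A non-variable item has no outgoing alias.

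Consider a simple path between two non-variable items. If it uses an alias, the first one is crossed backwards. The path is then at a variable whose outgoing alias has been used, so its next link is again an alias crossed backwards. It can therefore never return to a non-variable item. Hence the path uses no alias. Every other link joins items with the same symbol and with linked arguments, so $\delta$ is well defined.

The remaining claims hold because $S_t$ is closed under subterms and links join adjacent nodes. \qed
\end{proof}

In such a heap, an instance $\rho$ of a clause whose expressions lie in $S_t$ gives a step, with $h(u)=[t,\rho u]$ and $w_i=[t,\rho B_i]$. Its block lies in $X_t$.

\begin{lemma}\label{le:affine}
If $Q$ has an affine proof, then it has a well-founded derivation graph of finite width.
\end{lemma}
\begin{proof}
\emph{Unfolding.} Build a tree whose root carries $e_{\alpha_0}$. For each occurrence of a name $\alpha$ at a node, add a child carrying a copy of $e_\alpha$. Label the new edge $\eta$ by a copy $F_\eta$ of $F_\alpha$ with fresh, distinct bound variables.

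By a subformula of $F_\eta$ we mean an occurrence of $F_\eta$, of one of its premises, of a premise of a premise, and so on. Each subformula is to be \emph{proved} at one end of $\eta$ and may be \emph{used} at the other. The formula $F_\eta$ is proved at the child, and the roles are exchanged on passing to a premise.

We claim that a non-atomic subformula is proved by at most one subterm and used by at most one head. This holds for $F_\eta$. Suppose it holds for $G$, and let $G'$ be a non-atomic premise of $G$. Since $G$ is used at most once, $G'$ is proved by at most one argument. Since $G$ is proved at most once, at most one proof variable is bound for $G'$, and this variable is used at most once because the proof is affine. The claim follows by induction.

Now let $G=\forall\ul x.\ \ul G\Rightarrow A$ be a subformula. The variables $\ul x$ are owned by the end where $G$ is to be proved. If a subterm proves $G$, we rename its leading term variables to $\ul x$. At the other end $t$, let $\sigma_t\ul x$ be the terms at which $G$ is used, or $\m o$ if it is not used. By the claim this is unambiguous. Premises of clauses are atoms, so every $\lambda$-bound term variable has now been named. Whenever a subformula is proved or used at $t$, the type involved is that subformula with $\sigma_t$ applied to its free variables.

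Let $I_\eta$ consist of the variables and expressions of $F_\eta$. Let $S_t$ consist of the sets $\sigma_tI_\eta$ for the edges at $t$, and of the term arguments and clause instances at $t$, with all their subterms. There are finitely many definitions, so the sizes of the $S_t$ are bounded. Apply Lemma~\ref{le:glue}.

\emph{Cells as simple types.} Regard every cell as a base type of the simply typed $\lambda$-calculus. For $G$ as above and an end $t$ of $\eta$, put
\[
|G|\ =\ [t,\sigma_t\ul x]\to|\ul G|\to[t,\sigma_tA],
\]
where a list to the left of an arrow stands for iterated arrows. Because of the links, $|G|$ is the same at both ends. Annotate the proof term at $t$ as follows.
\begin{itemize}
\item A term variable $x$ has type $[t,x]$, and a proof variable for $G$ has type $|G|$.
\item The occurrence of $f$ in $f(\ul u)$ has type $[t,\ul u]\to[t,f(\ul u)]$.
\item An occurrence of $\kappa:\forall\ul y.\ \ul B\Rightarrow B_0$ with instance $\rho$ has type $[t,\rho\ul y]\to[t,\rho\ul B]\to[t,\rho B_0]$.
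\item The occurrence of $\alpha$ belonging to $\eta$ has type $|F_\eta|$, and unfolds to the annotated term at the child.
\end{itemize}
By induction on the typing derivation, a subterm that proves $G$ has simple type $|G|$, and a subterm at $t$ that proves an atom $A$ has simple type $[t,A]$. So unfolding preserves simple types, and so does $\beta$-reduction.

By totality, the annotated term at the root evaluates to a tree of terms $\kappa\ \ul u\ \ul e$, in which the $\ul u$ are finite ground terms. Keep the atom cells that are types of nodes of this tree. For each of them choose one such node. Its head is a copy of an annotated occurrence of $\kappa$, and that occurrence gives a step. The premises of the step are the types of $\ul e$, so they are kept too. Finally, keep the term cells of these steps and their descendants.

By induction, a ground term of simple type $v$ is the value of $v$. So in each chosen step the cells $h(y)$, for $y$ a variable of the clause, have finite values. Hence all kept cells have finite values. They form a well-founded derivation graph, and the restricted sets $X_t$ decompose it. \qed
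\end{proof}

We shall use the following fact several times.

\begin{lemma}\label{le:orders}
Let each node of a finite tree carry a finite linearly ordered set. Suppose that each element occurs at a connected set of nodes, and that adjacent orders agree on their common elements. Then the orders have a common linear extension.
\end{lemma}
\begin{proof}
Add the nodes one leaf at a time. The new set meets the earlier ones only in elements of its neighbour. Two linear orders that agree on their common elements can be merged, by interleaving the gaps between those elements. \qed
\end{proof}

\begin{lemma}\label{le:prenex}
If $Q$ has a prenex proof, then it has a derivation graph of finite width.
\end{lemma}
\begin{proof}
Unfold the definition of $\Rightarrow\Goal$ into a tree, with one child for each call. Give each call fresh variables, and use the same variables for the sentence defined at the child. Let $I_\eta$ consist of the variables and expressions of the call. Each variable is rigid at exactly one end of $\eta$, and that end owns it. Let $S_t$ be the closure under subterms of the types of the proof variables at $t$ and of the terms $\sigma_tz$. Lemma~\ref{le:glue} gives a heap with bags of bounded size.

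Every atom cell contains the type of some proof variable. From a parameter, move up to the corresponding argument of the call. From a result of a call, move down to the corresponding $d_j$. Both moves stay in the same cell. Only finitely many upward moves can occur in a row, and none can follow a downward move. Since the arrows form no cycle, there are finitely many downward moves. So we reach an equation $c=\kappa\ \ul b$, which gives a step for the cell.

Suppose that the heap has a cycle. It is witnessed by finitely many items and links, inside some finite subtree. The orders from part 2 of Definition~\ref{def:prenex} agree on the variables of each edge, since both extend its prefix. By Lemma~\ref{le:orders} they have a common extension over the subtree. By recursion along it, put $z^*=(\sigma_tz)^*$ if $z$ is flexible at a node $t$ of the subtree, and $z^*=z$ otherwise. This is a substitution of finite terms, and $(\sigma_su)^*=u^*=(\sigma_tu)^*$ for every link in the subtree. So the size of $u^*$ is constant along links and decreases from an item to its arguments, a contradiction. \qed
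\end{proof}

\section{Regular Decompositions}\label{sec:codes}

A derivation graph of finite width need not be computable. In this section we replace it by one with a finite description. Fix $k$ such that every clause, including $\kappa_0$, has at most $k$ occurrences of symbols and variables. We code decompositions by trees over a finite alphabet, reusing names for cells as in~\cite{GW99}. Take $2k^2$ \emph{term names} and $2k^2$ \emph{atom names}.

\begin{definition}[Code]
A \emph{label} consists of:
\begin{itemize}
\item sets of names $X\subseteq Y$, where $|X|\le k$ and $X$ contains all atom names of $Y$;
\item a content $\delta(v)$ for each $v\in X$, whose children are term names in $Y$;
\item a linear order on $Y$ in which the children of each $v\in X$ precede $v$;
\item a \emph{pointer} in $\{\m{up},\m{here},0,1\}$ for each $v\in Y$;
\item a step for each atom name whose pointer is $\m{here}$.
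\end{itemize}
The block of every name with pointer $\m{here}$ must lie in $X$.

Consider a labelling of the tree $\{0,1\}^*$. A \emph{pointer move} goes from $(t,v)$ to $(s,v)$, where $s$ is the neighbour indicated by the pointer of $v$ at $t$. A \emph{child move} goes from $(t,v)$ with $v\in X_t$ to $(t,v')$, where $v'$ is a child of $v$. The labelling is a \emph{code} if the following hold.
\begin{description}
\item[\textnormal{(C1)}] At the root, $Y$ consists of one atom name. Its content is $\Goal$ and its pointer is not $\m{up}$.
\item[\textnormal{(C2)}] Let $s,t$ be adjacent. If the pointer of $v$ at $t$ leads to $s$, then $v\in Y_s$, and $v\in X_t$ implies $v\in X_s$. If $v\in Y_s\cap Y_t$, then exactly one of its two pointers crosses the edge. The contents agree on $X_s\cap X_t$, and the orders agree on $Y_s\cap Y_t$.
\item[\textnormal{(C3)}] There is no infinite walk of pointer moves.
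\end{description}
A code is \emph{well-founded} if there is no infinite walk of pointer and child moves.
\end{definition}

\begin{lemma}\label{le:code}
$Q$ has a derivation graph of width at most $k$ iff there is a code. The same holds for well-founded graphs and well-founded codes.
\end{lemma}
\begin{proof}
Given a code, form cells by identifying occurrences of the same name at adjacent nodes. By (C3), the pointers of a cell lead to a node where the pointer is $\m{here}$. There is only one such node. Indeed, on a path between two of them each edge would be crossed by the pointer of an interior node, and there are more edges than interior nodes. Call this node the \emph{home} of the cell. Regarding $X_t$ and $Y_t$ as sets of cells, we get from (C2):
\begin{equation}\label{eq:conn}
\{t\mid v\in X_t\}\text{ and }\{t\mid v\in Y_t\}\text{ are connected and contain the home of }v.
\end{equation}
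So each cell has a single content. Each atom cell has a step at its home, and the $X_t$ form a decomposition. A cycle would lie in a finite subtree, contradicting Lemma~\ref{le:orders}. By (C3), an infinite walk has infinitely many child moves, so it gives an infinite chain of children. Conversely, such a chain gives an infinite walk through the homes of its cells. Hence the graph is well-founded iff the code is.

Given a graph and a decomposition, choose for each cell a home whose bag contains its block. Keep only the countable subtree spanned by the homes. Attach a new root, whose bag is a single $\Goal$ cell, to the home of that cell. Replace nodes by paths of copies so that each node has at most two children, and pad the tree with empty bags.

Let $Y_t$ consist of the cells in $X_t$ and their children, so $|Y_t|\le k^2$. The nodes with $v\in Y_t$ are connected, because $v$ shares a bag with each of its parents. Name the cells from the root downwards, giving the new cells of a node names that are unused at its parent. Direct each pointer towards the home. By acyclicity there is a linear order on all cells in which children come first; restrict it to each $Y_t$. The result is a code of the given graph. \qed
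\end{proof}

A code is \emph{regular} if it has finitely many distinct labelled subtrees.

\begin{lemma}\label{le:regular}
If there is a code, then there is a regular code. If $\Phi$ has $n$ clauses, then in time $n^{O(k)}2^{O(k^2\log k)}$ one can construct a regular code or report that there is no code. The same holds for well-founded codes.
\end{lemma}

The proof builds a B\"uchi tree automaton, and is given in Appendix~\ref{app:regular}.

\section{Equivalence of Provability and Finite Width}\label{sec:equiv}

We now read lemmas off a regular code. A cell of $Y_t$ is \emph{inner} at $t$ if its home is in the subtree rooted at $t$, and \emph{outer} otherwise. So the outer cells are those with pointer $\m{up}$. The lemma at $t$ will say that the outer atoms imply the inner atoms.

\begin{lemma}\label{le:tohorn}
A Horn proof of $Q$ can be computed from a regular well-founded code.
\end{lemma}
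\begin{proof}
Let $U_t$ be the set of outer cells in $Y_t\setminus X_t$. These are term cells. Call a cell \emph{visible} from $t$ if it is in $Y_s$ for some $s$ in the subtree at $t$. By~\eqref{eq:conn}, a visible cell lies outside $U_t$ iff it is in $X_s$ for some $s$ in that subtree. In that case its children are visible too. For visible cells we can therefore define
\[
\ex vt=x_v\ \text{ if }v\in U_t,\qquad\quad \ex vt=f(\ex{\ul v}t)\ \text{ if }v\notin U_t\text{ and }\delta(v)=f(\ul v).
\]
The recursion terminates because the heap is well-founded.

For a child $s$ of $t$, let $\theta_s$ send $x_v$ to $\ex vt$ for each $v\in U_s$. Then
\begin{equation}\label{eq:subst}
\theta_s\ex vs=\ex vt\qquad\text{for every }v\text{ visible from }s.
\end{equation}
For $v\in U_s$ this is the definition. Any other visible $v$ lies in a bag of the subtree at $s$, so it is not in $U_t$ either. Both sides then unfold by $\delta(v)$, and we conclude by induction.

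Let $\ul x$ be the variables for $U_t$, and let $\ul b$ be the outer atom cells at $t$, with proof variables $\ul a$. For each inner atom cell $w$, introduce the Horn lemma
\[
\alpha_{t,w}\ :\ \forall\ul x.\ \ex{\ul b}t\Rightarrow\ex wt .
\]
For an atom cell $w\in Y_t$, let $\widehat w$ be its proof variable if $w$ is outer, and $\alpha_{t,w}\ \ul x\ \ul a$ if $w$ is inner. Thus $\widehat w:\ex wt$. If $t$ is the home of $w$, and its step uses $\kappa$ with variables $\ul y$ and premises $w_1,\dots,w_m$, put
\[
\alpha_{t,w}=\lambda\ul x.\lambda\ul a.\ \kappa\ \ex{h(\ul y)}t\ \widehat{w}_1\cdots\widehat{w}_m .
\]
The block of $w$ lies in $X_t$, so this instance sends every term $u$ of $\kappa$ to $\ex{h(u)}t$. Hence the definition is well typed. Otherwise $w$ is inner at a child $s$. Let $\ul v$ list $U_s$, and let $c_1,\dots,c_r$ be the outer atom cells at $s$, which belong to $Y_t$. Put
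\[
\alpha_{t,w}=\lambda\ul x.\lambda\ul a.\ \alpha_{s,w}\ \ex{\ul v}t\ \widehat{c}_1\cdots\widehat{c}_r .
\]
This is well typed by~\eqref{eq:subst}.

In a definition of the second kind, unfold the head and $\beta$-reduce, repeatedly. Each unfolding moves one node closer to the home of $w$, so we reach a definition headed by a clause label. Everything constructed at $t$ depends only on the labelled subtree at $t$. We can therefore identify the lemmas of equal subtrees, and finitely many remain. The lemma at the root is $\Goal$. \qed
\end{proof}

\begin{theorem}[Horn Proofs and Finite Width]\label{th:horn}
For every program and query $Q$, the following are equivalent:
\begin{enumerate}
\item $Q$ has a Horn proof;
\item $Q$ has an affine proof;
\item $Q$ has a well-founded derivation graph of finite width.
\end{enumerate}
\end{theorem}
\begin{proof}
Every Horn proof is affine, and Lemma~\ref{le:affine} leads from 2 to 3. Given 3, choose $k$ large enough and apply Lemmas~\ref{le:code}, \ref{le:regular} and~\ref{le:tohorn}. \qed
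\end{proof}

Without well-foundedness, $\ex vt$ may be infinite. We then stop unfolding at the inner cells too, and quantify them existentially.

\begin{lemma}\label{le:toprenex}
A regular code yields a prenex proof of $Q$, with one lemma for each distinct subtree.
\end{lemma}
\begin{proof}
For $v\in Y_t\setminus X_t$ let $p_t(v)$ be a variable $x^t_v$. For $v\in X_t$ with $\delta(v)=f(\ul v)$, put $p_t(v)=f(p_t(\ul v))$. The recursion terminates because children precede their parents in the order at $t$. Let
\[
L_t\ =\ \Pi_t.\ p_t(\text{outer atom cells})\Rightarrow p_t(\text{inner atom cells}).
\]
The prefix $\Pi_t$ lists the variables $x^t_v$ in the order at $t$, with $\forall$ if $v$ is outer and $\exists$ if $v$ is inner. At the root this sentence is $\Rightarrow\Goal$. We define $L_t$ with the two calls $L_{t0}$ and $L_{t1}$.

\emph{The substitution.} Consider the sets of cells $Z=Y_t\cup Y_{t0}\cup Y_{t1}$ and $Z'=X_t\cup X_{t0}\cup X_{t1}$. For $v\in Z$, let $r(v)$ be the node among $t,t0,t1$ that is nearest to the home of $v$. By~\eqref{eq:conn}, $v\in Y_{r(v)}$, and $v\in Z'$ iff $v\in X_{r(v)}$. A variable $x^s_v$ is rigid iff $s=r(v)$. For $s=t$ this uses the fact that $t$ cannot be the home of a cell outside $X_t$. So a cell in $Z'$ has no rigid variable, and a cell in $Z\setminus Z'$ has exactly one.

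For $v\in Z\setminus Z'$ let $q(v)$ be that variable. For $v\in Z'$ with $\delta(v)=f(\ul v)$, put $q(v)=f(q(\ul v))$; this is finite by acyclicity. Set $\sigma x^s_v=q(v)$. By induction,
\[
\sigma\,p_s(v)=q(v)\qquad\text{for }s\in\{t,t0,t1\}\text{ and }v\in Y_s.
\]
By Lemma~\ref{le:orders}, the three orders extend to a linear order on $Z$. Order the variables by their cells, putting the rigid variable first among those of one cell. This extends the three prefixes. The term $q(v)$ contains only rigid variables of $v$ or of its descendants. So part 2 of Definition~\ref{def:prenex} holds.

\emph{The equations.} Take a proof variable $c_w:q(w)$ for each atom cell $w\in Z$. It is a parameter if the home of $w$ is outside the subtree at $t$. It is a result of the call $L_{ti}$ if the home is in the subtree at $ti$. If the home is $t$, we bind it by $c_w=\kappa\ c_{w_1}\cdots c_{w_m}$, following the step of $w$. The block of $w$ lies in $X_t$, so this is the instance $y\mapsto q(h(y))$ of $\kappa$. Each call receives the variables of its outer atom cells, and $L_t$ returns the variables of its inner atom cells.

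No returned variable is a parameter. The construction depends only on the subtree at $t$, so we may identify the lemmas of equal subtrees. The distance from $t$ to the home of an inner cell also depends only on that subtree. It decreases along every arrow, so the arrows form no cycle. \qed
\end{proof}

\begin{theorem}[Prenex Proofs and Finite Width]\label{th:prenex}
For every program, a query has a prenex proof iff it has a derivation graph of finite width. In that case it has a fair LP-Unif reduction.
\end{theorem}
\begin{proof}
Lemma~\ref{le:prenex} gives one direction, and Lemmas~\ref{le:code}, \ref{le:regular} and~\ref{le:toprenex} give the other. The last claim is Proposition~\ref{pr:fair}. \qed
\end{proof}

\begin{theorem}[Lemma Synthesis]\label{th:alg}
Let $\Phi$ have $n$ clauses, including $\kappa_0$, each with at most $k$ occurrences of symbols and variables.
\begin{enumerate}
\item In time $n^{O(k)}2^{O(k^2\log k)}$ one can decide whether $Q$ has a derivation graph of width at most $k$, and produce a prenex proof if it has.
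\item Within the same bound one can decide whether $Q$ has a well-founded derivation graph of width at most $k$. If it has, a Horn proof can then be computed.
\item There is $\varepsilon>0$ such that, for every sufficiently large fixed $k$, neither question can be decided in time $O(n^{\varepsilon k})$.
\end{enumerate}
\end{theorem}
\begin{proof}
Parts 1 and 2 follow from Lemmas~\ref{le:code}--\ref{le:toprenex}. The terms in Lemma~\ref{le:toprenex} have depth $O(k)$ and arity at most $k$, so they can be written out within the bound. Part 3 is proved in Appendix~\ref{app:lower}. \qed
\end{proof}

The time bound in part 2 does not include writing out the Horn lemmas, whose terms $\ex vt$ can be much larger than the code. By Theorems~\ref{th:horn} and~\ref{th:prenex}, running the algorithms for increasing $k$ finds a Horn proof, or a prenex proof, whenever one exists.

The theorems also give a way to show that no lemmas can succeed. We use the standard bramble argument for grids~\cite{ST93}.

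\begin{lemma}\label{le:grid}
Suppose a derivation graph has $m$ disjoint connected sets of cells, called rows, and $m$ disjoint connected sets, called columns. If every row meets or is adjacent to every column, then the width is at least $m$.
\end{lemma}
\begin{proof}
The union of a row and a column is connected, so the bags that meet it form a subtree. Any two such unions meet or are adjacent, so these subtrees intersect pairwise. Finitely many pairwise intersecting subtrees have a common node. Its bag meets all the unions, whereas a set of fewer than $m$ cells misses both a row and a column. \qed
\end{proof}

\begin{example}\label{ex:addwide}
Take any derivation graph for $P(0)$ in Example~\ref{ex:add}. Following first premises, we find atom cells $P(v_0),P(v_1),\dots$ with $\delta(v_0)=0$ and $\delta(v_{i+1})=\m s(v_i)$. The second premise of $P(v_j)$ starts a chain $R_j$ of premises, whose first arguments are the cells $v_j,\dots,v_0$. The values along $R_j$ are $\m{Add}(\m s^i(0),\m s^{j-i}(0))$, so different chains are disjoint. Lemma~\ref{le:grid} applies to the rows $R_m,\dots,R_{2m-1}$ and the columns $\{v_0\},\dots,\{v_{m-1}\}$, for every $m$. Hence $P(0)$ has no Horn proof, no affine proof and no prenex proof.

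It does have a total proof, from the lemma $\alpha:\forall x.\ (\forall y.\Rightarrow\m{Add}(x,y))\Rightarrow P(x)$:
\[
\begin{array}{lcl}
\alpha&=&\lambda x.\lambda a.\ \kappa_1\,x\ \bigl(\alpha\ \m s(x)\ (\lambda y.\ \kappa_2\,x\,y\,(a\ \m s(y)))\bigr)\ (a\ 0),\\
\alpha_0&=&\kappa_0\,(\alpha\ 0\ (\lambda y.\ \kappa_3\,y)).
\end{array}
\]
The hypothesis $a$ is used twice. So the affine restriction in Theorem~\ref{th:horn} cannot be relaxed even to two uses of a single hypothesis.
\end{example}

\begin{example}
The clauses $\forall x\,y.\ D(x,\m s(y))\Rightarrow D(\m s(x),y)$ and $\forall y.\ D(\m s(y),0)\Rightarrow D(0,y)$ give the query $D(0,0)$ a non-looping derivation, which is studied with second-order types in~\cite{Fu17}. In any derivation graph, the chain of premises passes through cells $d_{i,j}$ with values $D(\m s^i(0),\m s^j(0))$, in order of increasing $i+j$. By induction on $i$, the second child of $d_{i,j}$ is the first child of $d_{j,i+1}$.

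Given $m$, take the rows $\{d_{i,j}\mid i+j=2m^2+r\}$ for $r<m$. For each $c<m$, form a column as follows: start at $(i,j)=(2m^2-cm,\,cm)$, apply $(i,j)\mapsto(j,i+1)$ a total of $m-1$ times, and include the shared children. Each column meets each row. The map is injective and increases $i+j$ by one, so the columns share no atom cell. The term cells of a column that starts at $(i,j)$ have values $\m s^r(0)$ with $r\in[j,j+m)\cup[i,i+m)$, and these sets are disjoint for different $c$. So this query also has no Horn, affine or prenex proof.
\end{example}

\section{Conclusions and Future Work}

We showed that Horn formulas as types, with guarded mutual corecursion, prove exactly the queries that have a well-founded derivation graph of finite tree-width. This class does not change if guardedness is weakened to totality, or if lemmas are nested in an affine way. Prenex proofs extend the correspondence to the infinite answers for which S-resolution was designed. In both cases the lemmas describe the separators of a tree decomposition, and a tree automaton finds them.

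Our results do not characterise proofs that reuse non-atomic hypotheses or contain fixpoint terms, as those of~\cite{BKL19} and~\cite{KRB20} may. Example~\ref{ex:addwide} shows that reuse calls for a measure other than tree-width. We also leave open whether prenex proofs need arbitrarily many quantifier alternations, or whether $\forall\exists$ prefixes suffice.

\appendix

\section{Proof of Lemma~\ref{le:regular}}\label{app:regular}

We use the following standard fact (\cite{Rab70}, \cite{VW86}). Emptiness of a nondeterministic B\"uchi tree automaton is decidable in polynomial time. If the automaton accepts a tree, one can construct in polynomial time a regular accepted tree, given as a finite graph. Our automaton follows the breakpoint construction of~\cite{MH84}, applied to two-way walks, cf.~\cite{Var98}.

By a \emph{move} we mean a pointer move in the case of codes, and a pointer or child move in the case of well-founded codes. We must recognise the labellings that satisfy (C1) and (C2) and have no infinite walk.

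Under (C1) and (C2), no walk repeats a pair $(t,v)$. A closed walk of pointer moves would cross some edge in both directions, contrary to (C2). A closed walk with a child move would contradict Lemma~\ref{le:orders}, applied to the cells. Hence a walk visits each node finitely often.

\emph{The automaton.} A state consists of a label and a set $W\subseteq Y$. It is accepting if $W=\emptyset$, and a node with such a state is a \emph{breakpoint}. Put $W^+=W$ if $W\ne\emptyset$, and $W^+=Y$ otherwise. The initial states satisfy (C1) and have $W=\emptyset$. A transition at $t$ reads the label of its state, and requires (C2) for both edges to the children. It also requires that
\[
(\{t\}\times W_t^+)\ \cup\ (\{t0\}\times W_{t0})\ \cup\ (\{t1\}\times W_{t1})
\]
be closed under the moves within $t$ and the moves between $t$ and its children.

\emph{If there is no infinite walk, there is an accepting run.} Start with the root as a breakpoint. At a breakpoint $t$, let $R$ be the set of pairs reachable from $\{t\}\times Y_t$ by walks inside the subtree at $t$. By K\"onig's lemma, $R$ is finite. Along each branch below $t$, put $W_s=\{v\mid(s,v)\in R\}$, up to and including the first node where this set is empty. That node is the next breakpoint. The closure conditions hold by the definition of $R$, and every branch has infinitely many breakpoints.

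\emph{If there is an accepting run, there is no infinite walk.} Suppose there is one, and let $t_0$ be the highest node that it visits. After its last visit to $t_0$, it moves to a child $t_1$ and stays in the subtree at $t_1$. Repeating this gives a branch $t_0,t_1,\dots$. Choose breakpoints $t_i$ and $t_j$ with $i<j$.

We show by induction that every position $(s,v)$ after the last visit to $t_i$ has $v\in W_s$, so that $s$ is not a breakpoint. For the first such position this follows from $W^+_{t_i}=Y_{t_i}$. Suppose it holds up to $(s,v)$, so $W_s^+=W_s$. A move within $s$ or down from $s$ preserves the claim, by the transition at $s$. A move up leads to a node $s'$ strictly below $t_i$, through which the walk has passed since leaving $t_i$. So $W^+_{s'}=W_{s'}$, and the transition at $s'$ preserves the claim. But the walk visits the breakpoint $t_j$ after leaving $t_i$, a contradiction.

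\emph{Size.} There are $2^{O(k^2\log k)}$ choices for $X$, $Y$, $W$, the order and the pointers. Each of the at most $k$ names in $X$ has at most $(nk+1)(2k^2)^k$ possible contents and at most $nk^k$ possible steps. So the automaton has size $n^{O(k)}2^{O(k^2\log k)}$, and it can be built in time polynomial in this bound. \qed

\section{Proof of Theorem~\ref{th:alg}, Part 3}\label{app:lower}

We use the usual encoding of computation tables by function-free programs~\cite{DEGV01}. Time is measured on multitape Turing machines. Let $c\ge7$. By the time hierarchy theorem and the quadratic simulation by one tape, some language is decided by a one-tape machine $M$ in time $O(m^{c-1})$, but by no multitape machine in time $O(m^{c/3})$.

For a sufficiently long input of length $m-1$, the run of $M$ fits in a table with $m^c$ rows and columns. We may assume that the first and last columns stay blank. Every other entry below the first row is a function of the three entries above it. We may also assume that $M$ accepts iff a fixed symbol appears in column $1$ of the last row.

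Number the rows and columns by $c$-tuples of constants $0,\dots,m-1$. Define successor on $l$-tuples, for $l\le c$, by the facts $N_1(d;d+1)$ and the clauses
\[
\begin{array}{l}
N_l(\ul y;\ul z)\Rightarrow N_{l+1}(x,\ul y;\ x,\ul z),\\
N_1(x;x')\Rightarrow N_{l+1}(x,m-1,\dots,m-1;\ x',0,\dots,0).
\end{array}
\]
Let $T_g(\ul x,\ul y)$ say that row $\ul x$ has symbol $g$ in column $\ul y$. Whenever $g_1g_2g_3$ determines $g$, add
\[
\begin{array}{l}
N_c(\ul x;\ul x'),\ N_c(\ul y_1;\ul y_2),\ N_c(\ul y_2;\ul y_3),\\
\qquad T_{g_1}(\ul x,\ul y_1),\ T_{g_2}(\ul x,\ul y_2),\ T_{g_3}(\ul x,\ul y_3)\ \Rightarrow\ T_g(\ul x',\ul y_2).
\end{array}
\]
The two outer columns and the first row are described by $O(cm)$ facts with variables. In particular, a column of the first row is blank if some digit other than its last is non-zero. The query is the ground atom that expresses acceptance. For fixed $c$, the program has $n=O(m)$ clauses and can be written in time $O(m^2)$.

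In any derivation graph for this query, the row number or the index $l$ decreases along premises. So the steps unfold to a finite proof, and $M$ accepts. Conversely, if $M$ accepts, the query has a finite proof tree of ground clause instances. Apply Lemma~\ref{le:glue} to this tree. Take for $S_t$ the expressions of the instance at $t$, and for $I_\eta$ the shared atom and its arguments. This gives a well-founded derivation graph. Both its width and the sizes of the clauses are at most $bc$, for a constant $b$ independent of $c$ and $M$.

Given $k\ge7b$, take $c=\lfloor k/b\rfloor$ and $\varepsilon=1/(6b)$, so that $\varepsilon k\le c/3$. An algorithm that decides either question in time $O(n^{\varepsilon k})$ would decide the language of $M$ in time $O(m^{c/3})$, a contradiction. \qed

\end{document}
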